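# The Price of Unknown Return Frequencies in Online Task Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how well a requester can assign budgeted tasks to returning workers when he does not know how often each will return. There are $m$ arrivals in random order from at most $k$ workers, each of whom arrives at least $r$ times, with $kr\le m$. Skills lie in $[0,1]$ and are revealed on arrival, budgets are arbitrary, and the requester may pass. For large $k$ and $r\ge\ln^2k$, we prove that the optimal worst-case regret against the offline assignment is $\Theta(\min\{\sqrt{km},\,km/r\})$. Our main construction shows that all but a factor $\ln k$ of this regret persists when no worker has more than two nonzero skills. In contrast, if arrivals are independent with known probabilities of at least $r/m$, and each worker has at most $d$ nonzero skills known in advance, regret $dm/r$ is achievable up to logarithmic factors. Thus for two-skill workers with $m=kr$ and $r\ge k^2$, not knowing the frequencies raises the optimal regret from about $k$ to about $k^2$. The lower bounds also hold when skills must be learned, and so limit any improvement of the Dual Task Assigner of Ho and Vaughan (2012).

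## Introduction

A requester in a crowdsourcing market sees the same people again and again. To use them well he needs to know two things about each: what she is good at, and how often she will come back. The second matters because tasks have budgets. Giving a task to a mediocre worker today is a mistake if a better one would have completed it tomorrow.

Ho and Vaughan (2012) formalized this as the *online task assignment problem*. An adversary fixes the skills and the number of arrivals of each worker, and the arrivals are then shuffled. Their Dual Task Assigner (DTA) obtains a fraction $(1-\gamma)(1-2\epsilon)$ of the offline optimum $V_{opt}$ with high probability, provided that every worker returns often enough. The term $\epsilon$ pays for learning skills. The term $\gamma$, inherited from Devanur and Hayes (2009), pays for learning who will arrive. With $n$ tasks and maximum skill 1, it is at least of order $(n^2/V_{opt})^{1/3}$. Ho and Vaughan raise the question of whether their guarantee can be tightened, and argue informally that frequent returns are needed.

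In this work we determine the best possible replacement for $\gamma$. We isolate it by revealing skills on arrival, which only strengthens our lower bounds, and we allow the requester to pass. Suppose that there are $m$ arrivals from at most $k\le m/r$ workers. Each arrives at least $r$ times (in expectation, if arrivals are independent) and has nonzero skill at no more than $d$ tasks. Define

$$\Phi(d)=\min\left\{\sqrt{km},\ \min\{d,k\}\cdot\frac mr\right\}.$$

For $d\ge2$, large $k$, and $r\ge\ln^2k$, we prove the following bounds on the worst-case additive loss, or regret, up to absolute constants.

| Arrivals | Lower bound | Upper bound |
|---|---|---|
| Random permutation, or independent with unknown probabilities | $\max\{\Phi(d),\ \Phi(k)/\ln k\}$ | $\Phi(k)$ |
| Independent, with probabilities and skills known | $\Phi(d)$ | $\Phi(d)\ln^3(m/r)$ |

The upper bounds hold for any number of tasks and any budgets, including budgets of one.

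The two rows differ in an unexpected way. When frequencies are known, a market of specialists is far easier than a market of generalists. When they are unknown, two skills per worker are almost as hard as arbitrarily many. This gap does not close as the horizon grows, even though the requester can eventually estimate every frequency accurately.

### Related Work

With revealed skills, our problem is edge-weighted online matching with capacities. In random order, a competitive ratio of $1-O(1/\sqrt B)$ is achievable when all budgets are at least $B$ (Kesselheim et al. 2014), and this is optimal even for one task (Kleinberg 2005). These results rely on large budgets and take no advantage of returning workers.

The work closest to ours concerns *constant regret* with finitely many arrival types. Arlotto and Gurvich (2019) proved that regret is bounded independently of the horizon for one resource. They also gave an example where it is inversely proportional to the smallest type probability, or $\Omega(m/r)$ in our notation. Vera and Banerjee (2021) obtained constant regret for matching and packing with known probabilities. It is now also available with unknown probabilities and no non-degeneracy assumption (Li, Wang, and Zhang 2024; Li and Zhang 2026). Asadpour, Wang, and Zhang (2020) obtained bounded loss for a particular sparse unweighted network, the long chain.

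This literature largely treats the market as fixed, so known and unknown probabilities both give regret $O(1)$. We determine how the constant grows with the market, and raise the horizon-free lower bound from $m/r$ to $km/r$. To our knowledge, neither the rates in the table nor the polynomial gap between its rows were previously known.

We borrow several tools. Moment-matching priors for the absolute value are due to Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). We account for regret through the compensated coupling of Vera and Banerjee (2021). Like Li, Wang, and Zhang (2024), we re-solve most often near the two ends of the horizon. Lemma 2 rests on the substitutes property of assignments (Shapley 1962). Lemma 3 adapts the localization of electrical flows discovered by Schild, Rao, and Srivastava (2018).

## The Online Task Assignment Problem with Returning Workers

There are $n$ tasks with integer budgets $b_i\ge0$, and at most $k$ workers. Worker $j$ has skill $u_{i,j}\in[0,1]$ at task $i$, and at most $d$ of her skills are nonzero. In each of $m$ rounds a worker arrives and her identity and skills are revealed. The requester either gives her a task $i$ with remaining budget and earns $u_{i,j}$, or *passes* and earns nothing. In the model of Ho and Vaughan, passing amounts to assigning a task with no budget left.

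Let $a_j$ be the number of arrivals of worker $j$. We compare three models.

- In the **random permutation model**, unknown counts $a_j\ge r$ are fixed in advance and the order is uniformly random.
- In the **unknown i.i.d. model**, each arrival is independently worker $j$ with unknown probability $\pi_j\ge r/m$.
- In the **known i.i.d. model**, these probabilities and all skills are given in advance.

The requester knows the budgets and $m,k,r,d$. We write $K=m/r$. There can be no more than $K$ workers, so we assume $k\le K$ throughout. The *regret* of an algorithm is the expected difference between $V_{opt}$, the best offline value for the realized arrivals, and its own utility. All hidden constants are absolute, and $x^+=\max\{x,0\}$.

## Lower Bounds

### A Hard Market with Two Skills per Worker

Our main construction has many *regulars*, one *novice*, and one unskilled worker who fills the remaining rounds. Each regular has skill 1 at a private task with budget $A$, and skill 1 at a single shared task. The novice has skill $1/2$ at the shared task. All other skills are zero.

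The only difficult decision is whether to serve the novice. This depends on whether the *overflow* $W=\sum_j(a_j-A)^+$ of the regulars will fill the shared task. With known probabilities, $W$ can be predicted to within about $\sqrt m$. Without them, the requester must estimate a sum of many kinked functions, each at a noisily observed argument, and the biases at the kinks add up. The next lemma shows that no estimator escapes this.

**Lemma 1.** *Let $\nu_0,\nu_1$ be distributions on $[-1,1]$ whose first $q$ moments agree, and let $0<\Delta\le A$. Under hypothesis $s\in\{0,1\}$, draw $\theta_1,\dots,\theta_L$ independently from $\nu_s$. Then draw independent arrivals in which the two workers of pair $\ell$ have probabilities $(A\pm\theta_\ell\Delta)/m$, all other probabilities being fixed. If $h\le qmA/(8e\Delta^2)$, the laws of the first $h$ arrivals under the two hypotheses are within total variation distance $L2^{-q}$.*

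Matching $q\approx\ln k$ moments still leaves a difference of order $L\Delta/q$ between the two overflows. This gives our main lower bound.

**Theorem 1.** *There is a constant $k_0$ such that the following holds for $k\ge k_0$, $r\ge\ln^2k$, $kr\le m$, and $d\ge2$. In both the random permutation model and the unknown i.i.d. model, every algorithm has worst-case regret $\Omega(\Phi(k)/\ln k)$, even if all skills are known in advance.*

### Markets with Generalists

The second construction is hard even when probabilities are known. Regulars now have only their private tasks. They form groups of up to $d$, and each group has a *generalist* with skill $1/2$ at all of its tasks. She should take exactly the budget that the regulars leave unused. By the time these leftovers are predictable, too few of her arrivals remain.

**Theorem 2.** *There is a constant $k_0$ such that for $k\ge k_0$, $r\ge\ln^2k$, $kr\le m$, and $d\ge1$, every algorithm has worst-case regret $\Omega(\Phi(d))$ in each of the three models.*

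Both theorems also bind a requester who must learn skills from feedback or who may not pass, since our requester can simulate him.

## Algorithms that Match the Lower Bounds

### Unknown Frequencies and the Core Assigner

Suppose that $t$ arrivals remain. Split the remaining budgets into unit *slots*, and add $2t$ slots of value zero that represent passing. For a nonnegative integer vector $c$ with $\|c\|_1\le2t$, the *plan* $P(c)$ is the most valuable way to give $c_j$ slots to each worker $j$. We break ties by a fixed infinitesimal perturbation of the slot–worker values that gives distinct assignments distinct totals. Let $P_j(c)$ be the set of slots given to $j$.

Given a box of such vectors $c^-\le c\le c^+$, the *core* of $j$ is the set of slots that she receives in every plan in the box.

**Lemma 2.** *(a) In moving from $P(c)$ to $P(c')$, each worker gains at most $\|c-c'\|_1$ slots and loses at most $\|c-c'\|_1$ slots. (b) The core of $j$ has at least $c_j^+-\|c^+-c^-\|_1$ slots.*

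So when a worker's remaining arrivals outnumber the total uncertainty in the market, some slots are safe to give her. Algorithm 1 uses only those slots during the middle of the horizon, and follows a point estimate near the ends.

**Algorithm 1: Core Assigner**

Set $\eta=1/(16K\sqrt k)$ and $v_0=16kK^2$. Repeat the following epoch while arrivals remain.

1. Let $h$ and $t$ be the numbers of past and remaining arrivals. Set $v=\min\{h,t\}$ and $g=\max\{1,\lfloor v/8\rfloor\}$.
2. If $v<8k$, pass on the next $g$ arrivals and end the epoch. Otherwise let $\hat p_j$ be the fraction of past arrivals due to $j$.
3. If $v<v_0$, set $c_j^-=c_j^+=\lfloor t\hat p_j\rfloor$ and $w=g/t$.
4. If $v\ge v_0$, set $c_j^-=\lfloor t(\hat p_j-\eta\sqrt{\hat p_j})^+\rfloor$, $c_j^+=\lceil t(\hat p_j+\eta\sqrt{\hat p_j})\rceil$, and $w=8g/t$.
5. *Open* each slot independently with probability $w$. Give each of the next $g$ arrivals an unused open slot of her core, or pass if there is none.

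**Theorem 3.** *For any number of tasks, any budgets, and any $d$, the Core Assigner has regret $O(\Phi(k))$ in each of the three models.*

### Known Frequencies and Steady Allocations

To show that Theorem 1 is caused by the unknown frequencies, we must do much better when they are known. The difficulty is that one extra arrival can reroute the offline optimum along a long path, and many such paths can run through the same worker. We show that this congestion can be removed cheaply.

After smoothing, the response of the optimum to an extra arrival is an electrical current. The next lemma limits how much these currents can overlap.

**Lemma 3.** *Consider a finite connected network with resistances $R_e>0$ and a ground node. Suppose that each of at most $k$ terminals $l$ is joined to the ground by an edge of resistance $1/(\sigma\mu_l)$. Let $f^l$ be the unit current from $l$ to the ground, and let $\Gamma_e=\sum_l\mu_l|f^l_e|$. Then*

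$$\sum_eR_e\Gamma_e^2\le\frac{3\ln(1+k)}{\sigma}\sum_l\mu_l.$$

Let $E$ be the set of *options*: the pairs $(i,j)$ with $u_{i,j}>0$, together with one pass $(0,j)$ of value zero for each worker. An *allocation* for counts $c$ is a real vector $x\ge0$ on $E$ with $\sum_ix_{i,j}=c_j$ for all $j$ and $\sum_jx_{i,j}\le b_i$ for all $i\ge1$. Let $V(b,c)$ be the maximum of $u\cdot x$ over allocations. It is 1-Lipschitz in $c$ for the $\ell_1$ norm, and equals the offline optimum when $c$ is integral.

**Lemma 4.** *Let $c$ count $t\ge2$ independent arrivals with probabilities $\pi$, and let $1\le\rho\le t\min_j\pi_j$. For any budgets $b$, there are a deterministic $y\in\mathbb R^E$ and a random allocation $x$ for $c$ such that*

$$\mathbb E\Big[V(b,c)-u\cdot x+\sum_{e\in E}(|x_e-y_e|-2\rho)^+\Big]=O\Big(\big(|E|+t/\rho\big)\ln^2t+\sqrt t\Big).\tag{1}$$

In words, keeping every coordinate of the offline solution within about $\rho$ of a fixed target costs only about $t/\rho$, plus a small charge per option. Taking $\rho$ of order $t/(Kd)$ lets the requester fix safe quotas for half of each worker's future arrivals, at a cost of about $Kd$.

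**Theorem 4.** *In the known i.i.d. model, for any number of tasks and any budgets, there is an algorithm with regret $O(Kd\ln^3(2Kd))$, where $K=m/r$.*

We make no claim about the running time of this algorithm. Using the better of Theorems 3 and 4 gives the upper bound in the second row of the table.

## Competitive Analysis

We now return to competitive ratios. Consider the setting most favorable to the analysis of DTA, in which budgets sum to $m$ and no skill is small.

**Corollary 1.** *Let $k\ge k_0$, $r\ge\ln^2k$, and $kr\le m$. Consider the random permutation model with revealed skills in $[1/2,1]$, passing allowed, any number of tasks, and $\sum_ib_i=m$. The optimal competitive ratio is*

$$1-\Theta\left(\min\left\{\sqrt{k/m},\ k/r\right\}\right).$$

*No algorithm achieves a better ratio when skills are unknown.*

To read this bound, take $m=kr$. The relative loss is $\Theta(1/\sqrt r)$ until workers return about $k^2$ times, and $\Theta(k/r)$ afterwards. Frequent returns can therefore replace large budgets, and eventually give a faster rate than a square root. With $n$ of order $k$ and $r=k^2$, the term $\gamma$ in the guarantee for DTA is at least of order $k^{-1/3}$. With revealed skills the loss can be reduced to order $1/k$, and no further.

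## Conclusion

We determined the regret caused by not knowing how often workers return, for revealed skills, large $k$, and $r\ge\ln^2k$. Restricting workers to two skills reduces it by at most a logarithmic factor, while the same restriction saves a polynomial factor when frequencies are known. The logarithmic gaps in the table remain open, as does the exact rate when there are far fewer tasks than workers. Our upper bounds do not address the separate cost of learning skills.

## Appendix

### Proof of Lemma 1

Condition on which pair, or which unpaired worker, occupies each of the first $h$ rounds. This information has the same law under both hypotheses. Given it, the pairs are independent.

For a pair occupying $N$ rounds, record which member arrives by $\omega\in\{\pm1\}^N$. Relative to the uniform distribution, $\omega$ has density $\int\prod_i(1+\theta\omega_i\Delta/A)\,d\nu_s(\theta)$. Expand this in the orthonormal basis of monomials in $\omega$. A monomial of degree $p$ has coefficient $(\Delta/A)^p\int\theta^p\,d\nu_s$. Total variation distance is at most half the $L^2$ distance between densities, so its square is at most

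$$\sum_{p>q}\binom Np(\Delta/A)^{2p}.$$

Since $N$ is binomial, $\mathbb E\binom Np=\binom hp(2A/m)^p\le(2eAh/(mp))^p$. By the assumption on $h$, the $p$th term has expectation at most $(q/4p)^p\le4^{-p}$. Jensen's inequality bounds the expected distance for one pair by $2^{-q}$. Summing over the pairs completes the proof. ∎

### Proof of Theorem 1

**Conventions.** The following apply here and in the next proof. We fix a small absolute constant $\varepsilon>0$ and then take $k_0$ large. The notation $o(1)$ refers to $k\to\infty$.

Arrivals will be drawn from a mixture of i.i.d. processes in which every expected count is at least $2r\ge2\ln^2k$. Call the counts *typical* if each is within a factor of two of its expectation. By the Chernoff and union bounds, this has probability $1-o(1)$. Typical counts are all at least $r$.

It suffices to bound from below the expected regret incurred on typical outcomes. Indeed, realized regret is nonnegative, so conditioning on the probabilities yields a hard i.i.d. instance. Conditioning on the counts makes the order uniform, and yields a hard permutation instance with all $a_j\ge r$.

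**The market.** Let $L=\lfloor\varepsilon k\rfloor$ and $A=\lfloor m/(4L)\rfloor\ge r/(5\varepsilon)$. Let $q$ be the least even integer with $2^q\ge10L$.

By Lemma 1 of Cai and Low (2011), there are distributions $\nu_0,\nu_1$ on $[-1,1]$ whose first $q$ moments agree and for which $\kappa=\int|\theta|\,d\nu_1-\int|\theta|\,d\nu_0$ is twice the error of the best uniform degree-$q$ approximation to $|\theta|$. By Bernstein's theorem, also stated there, $\kappa=\Theta(1/q)$. Put $\alpha=\int|\theta|\,d\nu_0$ and

$$H=\max\{2r,\ 200L\sqrt A\},\qquad\Delta=\frac{8H}{\kappa L},\qquad B=\lfloor\alpha L\Delta+4H\rfloor.$$

There are $L$ pairs of regulars, with probabilities as in Lemma 1. Private tasks have budget $A$ and the shared task has budget $B$. The novice has probability $H/m$, and the unskilled worker has the remaining probability.

These choices are valid. There are $2L+2\le k$ workers. Since $A\ge\ln^2k/(5\varepsilon)$,

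$$\frac\Delta A=O\Big(\frac{qr}{LA}+\frac q{\sqrt A}\Big)=o(1)+O(\sqrt\varepsilon)\le\frac12.$$

Also $H\le m/4$ for large $k$, and $2LA\le m/2$. Hence every expected count is at least $2r$.

Let $h=\lfloor qmA/(8e\Delta^2)\rfloor$ and $z=hH/(2m)$. We have $qA/\Delta^2=\Theta(AL^2/(qH^2))=O(1/q)$, so $h\le m$. Moreover $AL^2/H=\Theta(\Phi(k))$ and $\Phi(k)\ge k$. It follows that $h$ and $z$ tend to infinity, and $z=\Theta(\Phi(k)/\ln k)$.

**Concentration.** If every count equaled its expectation given $\theta$, the overflow would be $\Delta\sum_\ell|\theta_\ell|$. Under hypothesis $s$ this has mean $\alpha L\Delta+8Hs$ and standard deviation at most $\Delta\sqrt L=o(H)$. The fluctuations of the counts change the overflow by at most $2L\sqrt{2A}\le0.015H$ in expectation.

By Markov's inequality and the Chernoff bound, the following event $G_s$ therefore has probability at least $0.9$ under hypothesis $s$:

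- the counts are typical;
- $|W-\alpha L\Delta-8Hs|\le H$;
- the novice arrives at least $z$ times in the first $h$ rounds.

**The dilemma.** Let $T$ be the event that the novice is given the shared task at least $z/2$ times in the first $h$ rounds.

On $G_1$ we have $W\ge B$. The optimum then obtains the largest possible value from every private task and fills the shared task with regulars. Each unit given to the novice loses $1/2$, so the regret on $G_1\cap T$ is at least $z/4$.

On $G_0$, the overflow and the novice's count sum to at most $\alpha L\Delta+3H\le B$. The optimum then serves every arrival at her highest skill. Each novice arrival not given the shared task loses $1/2$, so the regret on $G_0\setminus T$ is at least $z/4$.

Lemma 1 gives $\Pr_1(T)+\Pr_0(T^c)\ge0.9$. Hence $\Pr_1(G_1\cap T)+\Pr_0(G_0\setminus T)\ge0.7$. Under one of the hypotheses, the expected regret on typical outcomes is $\Omega(z)$. ∎

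### Proof of Theorem 2

**The market.** Let $d'=\min\{d,\lfloor\varepsilon k\rfloor\}$. Let $L$ be the largest multiple of $d'$ not exceeding $\varepsilon k$, so that $L\ge\varepsilon k/2$. Put $A=\lfloor m/(4L)\rfloor\ge r/(5\varepsilon)$.

There are $L$ regulars in groups of $d'$. Each has probability $A/m$ and skill 1 at a private task with budget $B=\lceil A+5\sqrt A\rceil$. Each generalist has probability $H/m$, where $H=\max\{2r,200d'\sqrt A\}$. The generalists' expected counts sum to at most $2rL+200L\sqrt A\le m/4$. An unskilled worker takes the remaining probability.

Set $t=\lfloor10^{-7}d'^2Am/H^2\rfloor\le m$ and $\Delta=\sqrt{tA/m}$. The quantity $d'A/H=\min\{d'A/(2r),\sqrt A/200\}$ exceeds any given constant when $\varepsilon$ is small. We may therefore assume that $\Delta\ge100$ and $\Delta=\Theta(d'A/H)$.

**The regret of a group.** The regret is a sum of nonnegative contributions from the groups. Fix a group, and let $\lambda_j=B-a_j$ for each of its regulars.

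Suppose that the generalist arrives at least $\sum_j\lambda_j^+$ times. The optimum then earns $\min\{a_j,B\}+\lambda_j^+/2$ from task $j$. An algorithm that gives this task to the generalist $N$ times earns at most $\min\{a_j,B-N\}+N/2$ from it, which is smaller by $|N-\lambda_j^+|/2$.

Let $N_j$ count such assignments in the first $m-t$ rounds, and let $Y$ count the generalist's arrivals in the last $t$ rounds. The group's regret is then at least

$$\tfrac12\Big(\sum_j|N_j-\lambda_j^+|-Y\Big).\tag{2}$$

**Bounding (2).** Given the first $m-t$ rounds and the algorithm's coins, $N_j$ is fixed, and $\lambda_j$ is a constant minus a binomial with mean $\Delta^2$ and success probability at most $1/4$. Such a binomial takes no value with probability above $1/\Delta$. Thus $\Pr(|N_j-\lambda_j|<\Delta/25)\le0.09$. Chebyshev's inequality gives $\Pr(\lambda_j<0)\le0.04$. We now apply Markov's inequality three times.

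- With probability at least $0.74$, half of the regulars avoid both of these events. Then the sum in (2) is at least $d'\Delta/50$.
- Since $\mathbb EY=\Delta^2H/A\le d'\Delta/3000$, we have $Y\le d'\Delta/100$ with probability at least $0.96$.
- Since $\mathbb E\lambda_j^+\le7\sqrt A$, we have $\sum_j\lambda_j^+\le H/2$ with probability at least $0.93$.

With probability at least $1/2$, all three conclusions hold and the counts are typical. Then (2) applies and is at least $d'\Delta/200$. Summing over groups gives expected regret at least $L\Delta/400=\Omega(\Phi(d))$ on typical outcomes. The argument used one fixed distribution, so it also covers the known i.i.d. model. ∎

### Proof of Lemma 2

Give all unassigned slots to an extra owner 0. For each slot that changes hands between $P(c)$ and $P(c')$, draw an arc from its old owner to its new owner.

This multigraph is acyclic. A cycle of transfers could be applied to $P(c)$, or undone in $P(c')$, without changing any count. The two operations change the perturbed totals by opposite nonzero amounts, so one of them would improve an optimal plan.

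The arcs therefore split into simple paths from owners whose count falls to owners whose count rises. There are at most $\|c-c'\|_1$ paths, and each enters and leaves a worker at most once. This proves (a).

For (b), let $\Theta=\|c^+-c^-\|_1$, and assume $c_j^+\ge\Theta$, since otherwise there is nothing to prove. Let $c^*$ equal $c^+$ except that $c^*_j=c_j^+-\Theta$. Then $\|c^*\|_1=\|c^-\|_1$. In moving from any $c$ in the box to $c^*$, no owner other than $j$ has a falling count, including owner 0. All paths thus start at $j$, and no arc enters $j$. Hence $P_j(c^*)\subseteq P_j(c)$, and the core contains $P_j(c^*)$. ∎

### Proof of Theorem 3

In the permutation model put $\pi_j=a_j/m$, so that $\pi_j\ge1/K$ in every model. The count of a worker in a fixed set of rounds is binomial or hypergeometric. Convex functions of the latter have expectation no larger than for the corresponding binomial (Hoeffding 1963, Theorem 4). We may therefore use binomial moment and Chernoff bounds throughout.

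Define the *loss* of an epoch as the offline value of the remaining problem before it, minus the utility earned in it, minus the offline value of the remaining problem after it. The losses sum to the realized regret. The epochs with $v<8k$ contain $O(k)$ arrivals, and each pass loses at most 1.

**The loss of one epoch.** Fix any other epoch. Let $c$ be the true remaining counts, let $c'$ be the nearest vector in the box, and let $\delta=\|c-c'\|_1$. Let $D_j$ be the size of the symmetric difference of $P_j(c)$ and $P_j(c')$. Let $n_j$ count the arrivals of $j$ in the epoch, and $o_j$ those that find no slot. We claim that

$$\mathbb E[\text{loss}]\le\mathbb E\Big[2w\delta+\sum_j\sqrt{wD_j}+\sum_jo_j\Big].\tag{3}$$

Form a hybrid plan that follows $P(c')$ on open slots and $P(c)$ on the others. Say it gives $Q_j$ slots to $j$. Condition on the past and on $c$, and average over the openings. The hybrid has mean value $(1-w)V(b,c)+wV(b,c')\ge V(b,c)-w\delta$. Also, $Q_j-c_j$ has mean $w(c_j'-c_j)$ and variance at most $wD_j$. Thus $\sum_j(Q_j-c_j)^+$ has mean at most $w\delta+\sum_j\sqrt{wD_j}$.

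Every slot that the algorithm gives to $j$ is hers in the hybrid. After the epoch she has $Q_j-n_j+o_j$ hybrid slots left and $c_j-n_j$ arrivals left. Dropping at most $(Q_j-c_j)^++o_j$ slots for each $j$ makes the rest of the hybrid feasible for the remaining problem. This proves (3).

Put $Z_j=|\hat p_j-\pi_j|+|c_j/t-\pi_j|$.

**Epochs with $v<v_0$.** Here $\mathbb EZ_j\le2\sqrt{\pi_j/v}$ and $\delta\le k+t\sum_jZ_j$, so $w\,\mathbb E\delta=O(\sqrt{kv})$. Since $D_j\le c_j+c_j'$, we have $\sum_j\sqrt{wD_j}\le\sqrt{2kg}$.

Given the past, the number of open core slots of $j$ is binomial with mean between $g\hat p_j-1$ and $g\hat p_j$. Hence $\mathbb Eo_j\le2\sqrt{g\pi_j}+g\,\mathbb EZ_j+1$. By (3), the expected loss is $O(\sqrt{kv})$.

**Epochs with $v\ge v_0$.** Suppose $Z_j\le\eta\sqrt{\pi_j}/2$. Since $\eta\le\sqrt{\pi_j}$, we get $\hat p_j\ge\pi_j/2$, and so $c_j\in[c_j^-,c_j^+]$. In any case $|c_j-c_j'|\le tZ_j$. Using $\mathbb EZ_j^4=O(\pi_j^2/v^2)$ and $w\le v/t$,

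$$w\,\mathbb E\delta\le v\sum_j\frac{8\,\mathbb EZ_j^4}{\eta^3\pi_j^{3/2}}=O\Big(\frac{\sqrt k}{\eta^3v}\Big)=O\Big(kK\,\frac{v_0}v\Big).$$

Lemma 2(a) gives $D_j\le2\delta$. Since $k\le K$, the second term of (3) is at most $k\sqrt{2w\,\mathbb E\delta}=O(kK\sqrt{v_0/v})$.

For the third term, note that $\|c^+-c^-\|_1\le2t\eta\sqrt k+2k\le t/(4K)$. If $\hat p_j\ge3\pi_j/4$, Lemma 2(b) gives $j$ at least $t\pi_j/2$ core slots, of which at least $4g\pi_j$ are open in expectation. By Chernoff bounds, except with probability $3e^{-\Omega(g\pi_j)}$, she has at least $2g\pi_j$ open core slots and $n_j\le2g\pi_j$. In that case $o_j=0$, and always $o_j\le n_j$. Cauchy–Schwarz gives

$$\mathbb Eo_j=O\big(g\pi_je^{-\Omega(g\pi_j)}\big)=O(K/g).$$

The expected loss of the epoch is therefore $O(kK\sqrt{v_0/v})$.

**Summing.** Each dyadic range of $v$ contains $O(1)$ epochs. The epochs with $v<v_0$ thus lose $O(\sqrt{k\min\{m,v_0\}})=O(\Phi(k))$ in total. The others lose $O(kK)$. They exist only if $v_0\le m$, in which case $\Phi(k)=kK$. ∎

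### Proof of Lemma 3

The weights $\zeta_{l,e}$ and the Cauchy–Schwarz step below follow Proposition 3.2 of Schild, Rao, and Srivastava (2018).

Let $\phi_l\ge0$ be the potential, zero at the ground, created by injecting current $\sigma\mu_l$ at $l$. We first check that $\phi=\sum_l\phi_l$ is at most 1. Otherwise, take a node that maximizes $\phi$ and has a neighbor of lower potential. If it is not a terminal, it has positive net outflow and no injection. If it is terminal $l$, its ground edge alone carries more than the injected $\sigma\mu_l$, and no edge carries current in. Both cases are impossible.

Let $\psi_l=\ln(1+k\phi_l)$. For an edge $e$ oriented from $p$ to $p'$, put $\zeta_{l,e}=1/k+\phi_l(p)+\phi_l(p')$, so that $\sum_l\zeta_{l,e}\le3$. Ohm's law gives $\phi_l(p)-\phi_l(p')=\sigma\mu_lR_ef_e^l$. By the mean value theorem,

$$f_e^l\,\big(\psi_l(p)-\psi_l(p')\big)\ge\frac{\sigma\mu_lR_e(f_e^l)^2}{\zeta_{l,e}}.$$

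Since $f^l$ is a unit flow from $l$ to the ground, the left side sums over the edges to $\psi_l(l)\le\ln(1+k)$. Multiply by $\mu_l$, sum over $l$, and apply Cauchy–Schwarz:

$$\ln(1+k)\sum_l\mu_l\ge\sigma\sum_eR_e\sum_l\frac{(\mu_lf_e^l)^2}{\zeta_{l,e}}\ge\frac\sigma3\sum_eR_e\Gamma_e^2.\qquad∎$$

### Proof of Lemma 4

We smooth the offline problem, add a penalty for leaving a fixed target, and tighten the penalty gradually.

Delete tasks with no budget, setting $x_e=y_e=0$ on their options. Cap the other budgets at $t$, which does not change $V(b,c)$. Let $\mu_j=t\pi_j$, and take $k\le t$ to be the actual number of workers. Let $q$ be the least even integer with $q\ge4$ and $2^q\ge2t$. Put $\sigma=q^2/\rho$, so that $\sigma\mu_j\ge1$.

**Gaussian counts.** Replacing the number of arrivals by a Poisson variable of mean $t$ makes the counts independent Poisson variables. It changes them by at most $\sqrt t$ in expected $\ell_1$ norm.

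The mean central limit theorem (Goldstein 2010) states that a sum of independent centered variables $X_i$ with total variance $v$ is within Wasserstein-1 distance $\sum_i\mathbb E|X_i|^3/v$ of $N(0,v)$. For Bernoulli summands this bound is at most 1, and it passes to the Poisson limit. We can therefore couple $c$ with independent $\xi_j\sim N(\mu_j,\mu_j)$ so that

$$\mathbb E\|c-\xi\|_1\le\sqrt t+k.\tag{4}$$

Let $\tilde\xi_j$ be $\xi_j$ clipped to $[0,2\mu_j]$. Then $|\xi_j-\tilde\xi_j|\le(\xi_j-\mu_j)^2/(4\mu_j)$, so this difference has first and second moments at most 1.

**The smoothed problem.** Let $x$ range over the vectors in $[0,2t]^E$ that respect the budgets. Define slacks $z_i=b_i-\sum_jx_{i,j}$ and *leaks* $s_j=\xi_j-\sum_ix_{i,j}$. Let $\beta(a)=-\epsilon\sqrt{a(2t-a)}$, with $\epsilon>0$ so small that the $\beta$ terms below always sum to at least $-1$. For a scale $\tau>0$ and a target $y\in[0,2t]^E$, define

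$$F=-u\cdot x+\sum_e\beta(x_e)+\sum_i\beta(z_i)+\sum_j\frac{s_j^2}{2\sigma\mu_j}+\sum_e\Big(\frac{x_e-y_e}\tau\Big)^q.$$

This is strictly convex in $x$. Its minimizer $x(\xi)$ is interior, because $\beta$ has infinite slope at its endpoints. The Hessian is positive definite, so $x(\xi)$ is smooth by the implicit function theorem.

We view this as a minimum-cost flow on the workers, the tasks, and a ground node. Worker $j$ supplies $\xi_j$ and task $i$ demands $b_i$. Passes and leaks flow to the ground, and slacks flow from it. Let $R_e>0$ be the second derivative of the cost of arc $e$ at the optimum. For the leak of $j$, this is $1/(\sigma\mu_j)$.

At the optimum, the marginal cost of each arc is a difference of node potentials. Differentiate these conditions and flow conservation with respect to $\xi_l$. The derivative $f^l$ of the flow is then a unit flow from $l$ to the ground for which $R_ef_e^l$ is a potential difference. So it is the unit current, and in particular $|f_e^l|\le1$. Using Lemma 3 and $\ln(1+k)\le q$, for every $\xi$ we obtain

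$$\sum_l\mu_l(f_e^l)^2\le\Gamma_e,\qquad\sum_eR_e\Gamma_e^2\le3qt/\sigma.\tag{5}$$

**Bounding the penalty.** Choose $y$ to minimize $\mathbb E\min_xF$, which is possible by continuity and compactness. Call the minimum $G(\tau)$. Let $\Psi(\tau)$ be the expectation of the last sum in $F$ at this solution.

Fix $e\in E$ and put $Z=(x_e-y_e)/\tau$, with positive and negative parts $Z_+$ and $Z_-$. The number $y_e$ minimizes $\mathbb E(x_e-y_e)^q$ over $[0,2t]$, and hence over $\mathbb R$. Therefore $\mathbb EZ_+^{q-1}=\mathbb EZ_-^{q-1}$.

The Gaussian Poincaré inequality states that $\operatorname{Var}\varphi(\xi)\le\mathbb E\sum_l\mu_l(\partial_l\varphi)^2$. Together with (5), it gives

$$\operatorname{Var}\big(Z_\pm^{q/2}\big)\le S:=\frac{q^2}{4\tau^2}\,\mathbb E[Z^{q-2}\Gamma_e].$$

By symmetry we may assume $\Pr(Z\le0)\ge1/2$. Then $(\mathbb EZ_+^{q/2})^2\le\frac12\mathbb EZ_+^q$, so $\mathbb EZ_+^q\le2S$. Moreover,

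$$\big(\mathbb EZ_-^{q/2}\big)^2\le\big(\mathbb EZ_-^{q-1}\big)^{q/(q-1)}=\big(\mathbb EZ_+^{q-1}\big)^{q/(q-1)}\le\mathbb EZ_+^q,$$

so $\mathbb EZ_-^q\le3S$. Adding these bounds and using $a\le(1+a^2)/2$,

$$\mathbb EZ^q\le\mathbb E\Big[Z^{q-2}\,\frac{2q^2\Gamma_e}{\tau^2}\Big]\le\frac12\mathbb EZ^{q-2}+\frac{2q^4}{\tau^4}\mathbb E[Z^{q-2}\Gamma_e^2].$$

Now $Z^{q-2}\le1+Z^q$, and the penalty term alone gives $R_e\ge q^2Z^{q-2}/(2\tau^2)$. Rearranging yields $\mathbb EZ^q\le1+8q^2\,\mathbb E[R_e\Gamma_e^2]/\tau^2$. Summing over $e$ and applying (5),

$$\Psi(\tau)\le|E|+\frac{24q^3t}{\sigma\tau^2}.\tag{6}$$

**Tightening the penalty.** Let $\tau_p=\rho2^{p/q}$ for $p=0,\dots,q^2$. The last scale is at least $2t$, so there each penalty term is at most 1. Using an optimal allocation for $\tilde\xi$ shows that

$$G(\tau_{q^2})\le-\mathbb EV(b,\tilde\xi)+|E|+k.$$

Passing from $\tau_p$ to $\tau_{p-1}$ doubles the penalty. Reusing the solution for $\tau_p$ gives $G(\tau_{p-1})\le G(\tau_p)+\Psi(\tau_p)$. Since $\sum_{p\ge1}2^{-2p/q}\le q$, inequality (6) bounds the total increase by $q^2|E|+24q^2t/\rho$. The solution $(x,y)$ at scale $\rho$ therefore satisfies

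$$\mathbb E\Big[V(b,\tilde\xi)-u\cdot x+\sum_j\frac{s_j^2}{2\sigma\mu_j}+\sum_e\Big(\frac{x_e-y_e}\rho\Big)^q\Big]=O\big(q^2(|E|+t/\rho)\big).\tag{7}$$

**Returning to the true counts.** Since $|x_e-y_e|\le2t\le2^q$, we have $(|x_e-y_e|-2\rho)^+\le((x_e-y_e)/\rho)^q$.

Turn $x$ into an allocation for $c$ by lowering entries or adding passes. This moves $x$ by at most $\|c-\xi\|_1+\|s\|_1$ in $\ell_1$, and changes the bracket in (1) by at most twice as much. We have $2|s_j|\le s_j^2/(2\sigma\mu_j)+2\sigma\mu_j$ and $\sum_j2\sigma\mu_j=2q^2t/\rho$. Finally, $V(b,c)\le V(b,\tilde\xi)+\|c-\tilde\xi\|_1$. Combining these facts with (4), (7), and $k\le|E|$ gives (1). ∎

### Proof of Theorem 4

Let $M=K(d+1)$, so that $M\ge2$ and $|E|\le M$. When fewer than $10M$ arrivals remain, pass on all of them, at a cost of at most $10M$. Otherwise, with $t$ arrivals remaining, run an epoch of $\lfloor t/4\rfloor$ rounds. Condition on the past, let $b$ be the remaining budgets, and put $\rho=t/(10M)$ and $\mu_j=t\pi_j$.

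**The quotas.** Suppose we have a target $y$ and a random allocation $x$ for the remaining counts, for which the left side of (1) is at most $\Lambda$. Write $T=\sum_e(|x_e-y_e|-2\rho)^+$. Since $V(b,c)\ge u\cdot x$, we have $\mathbb ET\le\Lambda$.

Set $Y_e'=\lfloor(y_e-2\rho)^+\rfloor$. Obtain integer quotas $Y\le Y'$ by removing just enough to respect each budget. During the epoch, each arrival uses any of her options with quota left. If there is none, she makes a *forced pass*. This rule uses only $y$, so it is online.

Always $\sum_e(Y_e'-x_e)^+\le T$. Since $x$ respects the budgets, the deterministic amount removed from $Y'$ is at most $\mathbb ET$. Also $x_e\le Y_e'+5\rho+(|x_e-y_e|-2\rho)^+$, and $5\rho(d+1)\le\mu_j/2$. Summing over the options of each worker and taking expectations gives

$$\sum_j\Big(\mu_j/2-\sum_iY_{i,j}\Big)^+\le2\Lambda.$$

The number $n_j$ of arrivals of $j$ in the epoch has mean at most $\mu_j/4$. Its fourth central moment is $O(\mu_j^2)$, so $\mathbb E(n_j-\mu_j/2)^+=O(1/\mu_j)$. The expected number of forced passes is thus at most $2\Lambda+O(kK/t)$.

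**The loss of an epoch.** Let $N_e$ count the uses of option $e$, including forced passes. The vector $(x-N)^+$ exceeds the new remaining counts by at most $\|(N-x)^+\|_1$ in total, and likewise the new remaining budgets. Trimming both excesses makes it feasible. Since $N+(x-N)^+\ge x$, the loss, as defined in the proof of Theorem 3, is at most

$$V(b,c)-u\cdot x+2\|(N-x)^+\|_1.$$

The norm is at most $T$ plus the number of forced passes. The expected loss is therefore $O(\Lambda+kK/t)$. As $t$ decreases geometrically, the terms $kK/t$ sum to $O(k)$.

**Choosing the target.** Let $t_1=500M^2\ln M$. For $t<t_1$, Lemma 4 gives $\Lambda=O(M\ln^2M)$. There are $O(\ln M)$ such epochs.

For $t\ge t_1$, let $x$ be the optimal allocation given by the plan $P(c)$, counting slots of value zero as passes, and let $y=\mathbb Ex$. By Lemma 2(a), changing one arrival changes each $x_e$ by at most 2. The bounded differences inequality lets us take

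$$\Lambda=2Mt\exp(-2\rho^2/t)=2Mt\exp\big(-t/(50M^2)\big)=O(1/t).$$

These terms sum to $O(1)$. The total regret is $O(M\ln^3M)$. ∎

### Proof of Corollary 1

Here $V_{opt}\ge m/2$, so Theorem 3 gives a competitive ratio of at least $1-O(\Phi(k)/m)$.

For the other direction, take the market of Theorem 2 with $d=k$. Its budgets sum to less than $m$. Add a task at which all skills are zero to make them sum to $m$, and then replace every skill $u$ by $(1+u)/2$.

Any assignment extends to one that serves all $m$ arrivals, so the optimum becomes $(m+V_{opt})/2\le m$. An algorithm whose decisions earn $U$ under the old skills earns at most $(m+U)/2$ under the new ones. Its worst-case regret is therefore still $\Omega(\Phi(k))$, and its competitive ratio is at most $1-\Omega(\Phi(k)/m)$. Finally, $\Phi(k)/m=\min\{\sqrt{k/m},\,k/r\}$. ∎
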